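# Gaussian Priors, Linear Bayesian Estimators, and Norms that Embed in $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random vector $X$ is to be estimated from $Y=X+Z$, with $Z$ standard normal, under the loss $\|\cdot\|^p$. Barnes, Dytso, Liu and Poor showed that, for the $\ell_k$ norm with $1\le p=k\le2$, only a Gaussian prior has a positive definite linear optimal estimator. We determine all norms and all exponents $p\ge1$ for which linearity forces a Gaussian prior. This happens if and only if $p\le2$ and the normed space embeds isometrically in $L^p$. No assumption is made on the prior or on the matrix of the estimator. For the $\ell_k$ norm in dimension $n\ge2$, the exact range is $p\le k\le2$, together with the case $(n,p)=(2,1)$. In particular, a linear spatial median characterizes the Gaussian prior.

## I. Introduction

Let $X\in\mathbb R^n$ have an arbitrary prior $P_X$, and suppose that we observe
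$$Y=X+Z,$$
where $Z\sim\mathcal N(0,I)$ is independent of $X$. Fix a norm $\|\cdot\|$ on $\mathbb R^n$ and an exponent $p\in[1,\infty)$. A measurable estimator $f$ is *optimal* if it minimizes
$$\mathbb E[\ell(X-f(Y))],\qquad \ell(x)=\|x\|^p .$$
For the Euclidean norm, $p=2$ gives the conditional mean and $p=1$ gives the conditional spatial median.

Under every such loss, a Gaussian prior has an optimal estimator of the form $f(y)=Ay+b$. We ask for which losses the converse holds.

The answer involves a classical notion. The norm *embeds in $L^p$* if $(\mathbb R^n,\|\cdot\|)$ is linearly isometric to a subspace of $L^p[0,1]$. By Lévy's representation (see [13]), this is equivalent to
$$\|x\|^p=\int_{S^{n-1}}|\theta\cdot x|^p\,d\sigma(\theta)\tag{1}$$
for some finite nonnegative measure $\sigma$. The property is preserved by invertible linear maps and by restriction to subspaces.

### A. Past Work

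For squared error, linearity of the conditional mean characterizes conjugate priors in exponential families [4]. Conditions for linearity under other additive noises and even $p$ appear in [5].

In dimension one, Letac, Mattner and Piccioni [3] used a convolution equation to show that a natural exponential family whose median equals its parameter is Gaussian. Barnes, Dytso, Liu and Poor [2] proved that the Gaussian is the only scalar prior with a linear optimal estimator when $1\le p\le2$. For $p>2$ they found other such priors by multiplying the Gaussian density by a cosine perturbation.

The closest result is their multivariate theorem [1, Thm. 7]. For $0\prec A\prec I$ and the loss $\|x\|_k^p$ with $1\le p=k\le2$, it states that $Ay$ is optimal exactly when $X\sim\mathcal N(0,(I-A)^{-1}A)$. The condition $p=k$ makes the loss a sum over coordinates, and both the growth estimate and the Fourier analysis in [1] use this. Later work treats scalar stability [6] and Poisson noise [7].

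Embeddings in $L^p$ have been studied since Lévy and Schoenberg [8]. We use two facts about them: the $\ell_k$ norm embeds in $L^p$ when $1\le p\le k\le2$ [9], and every norm on $\mathbb R^2$ embeds in $L^1$ [10]. The remaining $\ell_k$ norms are treated in [11], [12].

### B. Contributions and Outline

Section II collects preliminary results. Section III states and proves Theorem 8, which classifies all norms and exponents. Corollary 9 resolves every pair $(p,k)$ in the setting of [1], and Theorem 10 gives an exact test for each fixed matrix $0\prec A\prec I$.

We take from [1], [2] the plan of solving a convolution equation by Fourier analysis, as well as the cosine form of the non-Gaussian priors. There are two main new steps. The first is a risk comparison that yields the growth estimate for every norm and also handles singular matrices (Sections III-B and III-C). The second constructs non-Gaussian priors from the failure of (1), with no smoothness assumption on the norm (Section III-F).

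### C. Notation

The Euclidean norm is $|\cdot|$. The density of $\mathcal N(0,tI)$ in any dimension is $\phi_t$, and $\phi=\phi_1$. For complex vectors, $z\cdot z=\sum_i z_i^2$, and $\phi_t$ is extended holomorphically. We write
$$\widehat q(\xi)=\int q(x)e^{i\xi\cdot x}\,dx,\qquad E_z(\xi)=e^{z\cdot\xi-|\xi|^2/2}.$$
The positive constants $c,C$ may change from line to line. The loss is even, convex and differentiable almost everywhere, and it satisfies
$$|\ell(x)-\ell(\tilde x)|\le C|x-\tilde x|\,(|x|+|\tilde x|)^{p-1}.\tag{2}$$

## II. Preliminaries

Throughout this section, $\ell$ is the $p$-th power of an arbitrary norm.

### A. A Pointwise Optimality Condition

The posterior given $Y=y$ is proportional to $\phi(y-x)\,dP_X(x)$, so it has all moments. Also, the estimator $f(y)=y$ has finite risk. Hence $f$ is optimal if and only if, for almost every $y$, the point $f(y)$ minimizes
$$v\mapsto\mathbb E[\ell(X-v)\mid Y=y].$$
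This expression is continuous in $(v,y)$. For affine $f$, the condition therefore holds at every $y$.

**Lemma 1.** *Let $W$ be a centered, possibly degenerate, Gaussian vector, and let $L(v)=\mathbb E\,\ell(v+W)$. Then $\inf_{|v|\ge\delta}L(v)>L(0)$ for every $\delta>0$. If $W=Z$, then*
$$H:=\nabla^2L(0)=\mathbb E[\nabla\ell(Z)Z^T]\succ0,\qquad L(v)-L(0)\ge c\min\{|v|^2,|v|\}.$$

*Proof.* Convexity and evenness give
$$\tfrac12\big(\ell(W+v)+\ell(W-v)\big)\ge\max\{\ell(W),\ell(v)\}.$$
If $v\ne0$, then $\ell(v)>\ell(W)$ with positive probability, so $L(v)>L(0)$. Compactness of spheres and convexity of $L$ give the first claim.

Now let $W=Z$ and $e\ne0$. The distribution $\partial_e^2\ell$ is a nonnegative measure. It is nonzero because $\ell$ is not affine on $\mathbb Re$. Thus $e^THe=\int\phi\,d(\partial_e^2\ell)>0$. The last bound follows from Taylor's formula near $0$ and from convexity elsewhere. ∎

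**Proposition 2** (cf. [1, Prop. 2])**.** *Let $A$ be symmetric with $0\preceq A\prec I$, and let*
$$X\sim\mathcal N\big((I-A)^{-1}b,\ (I-A)^{-1}A\big).\tag{3}$$
*Then $Ay+b$ is the unique optimal estimator.*

*Proof.* The posterior is $\mathcal N(Ay+b,A)$. Apply Lemma 1. ∎

### B. A Convolution Equation

Define the entire function
$$V_\ell(\omega)=-e^{\omega\cdot\omega/2}\,\mathbb E[\ell(Z)\cos(\omega\cdot Z)].$$
Critical points of $V_\ell$ will always be real. Gaussian integration by parts gives
$$\nabla V_\ell(\omega)=e^{\omega\cdot\omega/2}\,\mathbb E[\nabla\ell(Z)\sin(\omega\cdot Z)].\tag{4}$$
In particular,
$$\nabla V_\ell(0)=0,\qquad\nabla^2V_\ell(0)=H\succ0.\tag{5}$$
The next proposition adapts the Fourier argument of [1], [2] to a general norm.

**Proposition 3.** *Suppose that $0$ is the only critical point of $V_\ell$. Let $\mu$ be a nonnegative measure with $\mu\{|x|\le R\}\le C(1+R)^C$ for all $R>0$, and suppose that*
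$$\int\nabla\ell(x-y)\,\phi(x-y)\,d\mu(x)=0\quad\text{for almost every }y.\tag{6}$$
*Then $\mu$ is a multiple of Lebesgue measure.*

*Proof.* Put $\Psi=\phi\nabla\ell$. By (4), $\widehat\Psi(\omega)=ie^{-|\omega|^2/2}\nabla V_\ell(\omega)$, which vanishes only at $0$.

Let $q$ be a Schwartz function with $\widehat q\in C_c^\infty(\mathbb R^n\setminus\{0\})$. Define Schwartz functions $q_j$ by $\widehat q_j=\widehat q\,\overline{\widehat\Psi_j}/|\widehat\Psi|^2$. Then $q=\sum_j\Psi_j*q_j$, so Fubini's theorem and (6) give $\int q\,d\mu=0$. Hence $\widehat\mu$ is supported at the origin, and $\mu$ has a polynomial density $P$ [15].

Equation (6) now says that the polynomial $y\mapsto\mathbb E[\nabla\ell(Z)P(y+Z)]$ vanishes. Suppose that $P$ has degree $m\ge1$ and leading homogeneous part $P_m$. Since $\mathbb E\nabla\ell(Z)=0$, the terms of degree $m-1$ give $H\nabla P_m=0$. This contradicts $H\succ0$. ∎

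**Lemma 4.** *If $p\le2$ and the norm embeds in $L^p$, then $V_\ell$ is strictly convex. Hence $0$ is its only critical point.*

*Proof.* For $p=2$, (1) gives $V_\ell(\omega)=\int((\theta\cdot\omega)^2-1)\,d\sigma(\theta)$. For $p<2$, we have $|t|^p=c_p\int_0^\infty(1-\cos st)s^{-1-p}ds$ with $c_p>0$. Then (1) and Fubini's theorem give
$$V_\ell(\omega)=c_p\int_{S^{n-1}}\int_0^\infty\big(e^{-s^2/2}\cosh(s\,\theta\cdot\omega)-1\big)\frac{ds}{s^{1+p}}\,d\sigma(\theta).$$
In both cases the second derivative in a direction $e\neq0$ is positive, because $\int|\theta\cdot e|^pd\sigma=\|e\|^p>0$. ∎

### C. Tempered Distributions and Auxiliary Results

Define a real, even, tempered distribution $\nu$ by $\langle\nu,\widehat q\rangle=-\int\ell(x)q(x)\,dx$. For every invertible matrix $B$,
$$\langle\nu,\widehat q(B^T\cdot)\rangle=-\int\ell(Bx)q(x)\,dx .\tag{7}$$
It follows that $\nu$ is homogeneous, in the sense that $\langle\nu,\varphi(\cdot/s)\rangle=s^{-p}\langle\nu,\varphi\rangle$ for $s>0$. Taking $q(x)=e^{\omega\cdot\omega/2-i\omega\cdot x}\phi(x)$ in (7) gives
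$$V_{\ell\circ B}(\omega)=\langle\nu,E_\omega(B^T\cdot)\rangle.\tag{8}$$
The case $p<2$ of the next lemma is part of Koldobsky's Fourier criterion for embedding [14].

**Lemma 5.** *Suppose that $\nu\ge0$ on $\mathbb R^n\setminus\{0\}$. If $p\le2$, the norm embeds in $L^p$. If $p>2$, then $\ell\in C^2(\mathbb R^n)$.*

*Proof.* Away from the origin, $\nu$ is a homogeneous measure. In polar coordinates it equals $s^{-1-p}ds\,d\sigma(\theta)$, with $\sigma$ finite, even and nonnegative.

If $p<2$, the Fourier transform of $\ell(x)-c_p^{-1}\int|\theta\cdot x|^pd\sigma$ is supported at $0$. This difference is therefore an even polynomial that is homogeneous of degree $p\in[1,2)$, so it vanishes.

If $p=2$, homogeneity shows that $\langle\nu,|\xi|^2e^{-\varepsilon|\xi|^2}\rangle$ does not depend on $\varepsilon$. Using a cutoff near $0$, this quantity is at least $\sigma(S^{n-1})\int_1^\infty e^{-\varepsilon s^2}ds/s-C$ for $\varepsilon\le1$. Hence $\sigma=0$. Then $\ell$ is a polynomial, and so a positive definite quadratic form.

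If $p>2$, then $\nu$ is the sum of a compactly supported distribution and a finite measure with a finite second moment. Thus $\ell\in C^2$. ∎

The following lemma is a Gaussian counterpart of the second derivative test of [13]. For $g(s)=|s|^p$ with $p>2$, its conclusion was proved in [2].

**Lemma 6.** *Let $g:\mathbb R\to\mathbb R$ be even, convex, nonconstant and of polynomial growth. If $g(s)-g(0)=o(s^2)$ as $s\to0$, then $\psi(t)=\mathbb E[g'(Z_1)\sin(tZ_1)]$ has a positive zero.*

*Proof.* Convexity gives $g'(s)=o(|s|)$. By Fubini's theorem and dominated convergence,
$$\int_{\mathbb R}t\psi(t)e^{-\varepsilon^2t^2/2}dt=\sqrt{2\pi}\int_{\mathbb R}u\,\frac{g'(\varepsilon u)}{\varepsilon}\,\phi(\varepsilon u)\,e^{-u^2/2}du\longrightarrow0$$
as $\varepsilon\downarrow0$. Now $\psi$ is odd and $\psi'(0)=\mathbb E[Z_1g'(Z_1)]>0$. If $\psi$ had no positive zero, the left side would be positive and would increase as $\varepsilon\downarrow0$. ∎

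The last lemma finds points where the heat flow of a distribution is negative and dominates its nearby values. The proof uses point selection and rescaling, a standard device in parabolic blow-up arguments.

**Lemma 7.** *Let $T$ be a real tempered distribution on $\mathbb R^d$ that is not nonnegative. Put $w(\tau,a)=\langle T,\phi_\tau(a-\cdot)\rangle$, and fix $K>1$. There are $\tau_j\to0$ and a bounded sequence $a_j\in\mathbb R^d$ with the following properties.*

1. *$M_j:=-w(\tau_j,a_j)\ge c>0$.*
2. *The functions $w_j(t,z)=w(t\tau_j,a_j+\sqrt{\tau_j}\,z)/M_j$ and their first derivatives are bounded, uniformly in $j$, for $K^{-2}\le t\le K^2$ and $z\in\mathbb C^d$ with $|z|\le K$.*

*Proof.* Since $T$ is tempered, there is $N>0$ such that
$$|w(\tau,a)|\le C\tau^{-N}(1+|a|)^N\qquad(\tau\le1,\ a\in\mathbb R^d).\tag{9}$$
Choose $0\le\varphi\in C_c^\infty$ with $\langle T,\varphi\rangle<0$. We have $\int\varphi(a)w(\tau,a)\,da\to\langle T,\varphi\rangle$. So there is $c_0>0$ such that, for every small $\tau$, some $a\in\operatorname{supp}\varphi$ satisfies $w(\tau,a)\le-c_0$.

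Set $\lambda=1/(4K^4)$ and $\Gamma=\lambda^{-N-1}$. Starting from such a pair, replace $(\tau,a)$ by $(\lambda\tau,\tilde a)$ whenever there is a real $\tilde a$ with
$$|\tilde a-a|\le\tau^{1/3},\qquad w(\lambda\tau,\tilde a)<\Gamma\,w(\tau,a).$$
The total displacement is bounded by a geometric series. Since $\Gamma>\lambda^{-N}$, (9) forces the procedure to stop.

We obtain pairs $(\tau,a)$ with $\tau\to0$, with $a$ bounded, and with $M=-w(\tau,a)\ge c_0$. The rescaled function $v(t,z)=w(t\tau,a+\sqrt\tau z)/M$ satisfies
$$v(1,0)=-1,\qquad v(\lambda,x)\ge-\Gamma\quad\text{for real }|x|\le\tau^{-1/6}.$$
Let $e$ be the negative part of $v(\lambda,\cdot)+\Gamma$. It vanishes for $|x|\le\tau^{-1/6}$, so (9) gives $\int e\,\phi_{1-\lambda}=o(1)$. The semigroup property gives $\int v(\lambda,\cdot)\phi_{1-\lambda}=-1$. Therefore, for small $\tau$,
$$\int|v(\lambda,x)|\,\phi_{1-\lambda}(x)\,dx\le-1+2\Gamma+o(1)\le2\Gamma.$$
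For $(t,z)$ in a compact subset of $(\lambda,1)\times\mathbb C^d$, the kernel $\phi_{t-\lambda}(z-x)$ and its first derivatives in $(t,z)$ are bounded by $C\phi_{1-\lambda}(x)$. Thus $v$ and its first derivatives are uniformly bounded on such sets.

Put $t_0=1/(2K^2)$. We have
$$v(t_0,\cdot)\ge-\Gamma-e*\phi_{t_0-\lambda},\qquad\int v(t_0,\cdot)\,\phi_{1-t_0}=-1.$$
Choose $R$ with $\Gamma\int_{|x|>R}\phi_{1-t_0}\le1/4$. Then $\int_{|x|\le R}v(t_0,\cdot)\phi_{1-t_0}\le-3/4+o(1)$, so $v(t_0,x_0)\le-1/2$ for some $|x_0|\le R$. The pairs $(t_0\tau,\ a+\sqrt\tau x_0)$ have both required properties, because $t_0[K^{-2},K^2]=[2\lambda,1/2]$. ∎

## III. Main Result

**Theorem 8.** *Let $\|\cdot\|$ be any norm on $\mathbb R^n$, and let $1\le p<\infty$.*

*(a) Suppose that $p\le2$ and the norm embeds in $L^p$. Let the prior, the matrix $A\in\mathbb R^{n\times n}$ and the vector $b$ be arbitrary. Then $Ay+b$ is optimal if and only if $A$ is symmetric, $0\preceq A\prec I$, and $X$ has the Gaussian law (3).*

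*(b) In every other case, there is a symmetric matrix $0\prec A\prec I$ such that $Ay$ is the unique optimal estimator for infinitely many non-Gaussian priors. These priors have smooth positive densities.*

**Corollary 9.** *Let $n\ge2$, $1\le k\le\infty$ and $\ell(x)=\|x\|_k^p$. Every prior with a linear optimal estimator is Gaussian if and only if*
$$1\le p\le k\le2\qquad\text{or}\qquad(n,p)=(2,1).$$

The theorem of [1] is the edge $p=k$ of this triangle, and the spatial median is the opposite vertex. Unlike in dimension one, the condition $p\le2$ is not sufficient. The characterization fails for $\|x\|_1^2$ on $\mathbb R^2$ and for $\|x\|_\infty$ on $\mathbb R^3$.

Part (b) asserts failure for some matrix, and we do not claim it for every matrix. For a prescribed matrix, the proof gives the following test.

**Theorem 10.** *Let the norm and $p\ge1$ be arbitrary, and let $A=BB^T$ with $B\in\mathbb R^{n\times n}$ and $0\prec A\prec I$. Then $\mathcal N(0,(I-A)^{-1}A)$ is the only prior for which $Ay$ is optimal if and only if $0$ is the only critical point of $V_{\ell\circ B}$.*

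Sections III-A to III-D prove the uniqueness statements. Sections III-E to III-G construct the non-Gaussian priors, and Section III-H proves Corollary 9.

### A. The Matrix $A$ is Symmetric and Positive Semidefinite

In Sections III-A to III-C, the norm and $p$ are arbitrary. Assume that $Ay+b$ is optimal. Let $\rho$ be the law of $X-b$ given $Y=0$, and put
$$\Lambda(y)=\log\int e^{x\cdot y}d\rho(x),\qquad d\rho_y(x)=e^{x\cdot y-\Lambda(y)}d\rho(x).$$
Then $\rho_y$ is the law of $X-b$ given $Y=y$. Hence
$$\int\ell(x-Ay)\,d\rho_y(x)\le\int\ell(x-v)\,d\rho_y(x)\qquad\text{for all }y,v.\tag{10}$$
We claim that
$$A=A^T\succeq0,\qquad\Lambda(y)=\tfrac12y^TAy+o(|y|^2)\quad\text{as }|y|\to\infty.\tag{11}$$

The function $\Lambda$ is convex. Since $e^{x\cdot y-|x|^2/2}\le e^{|y|^2/2}$, it satisfies $|\Lambda(y)|\le C(1+|y|^2)$. Every sequence $R\to\infty$ thus has a subsequence along which $\Lambda_R(y)=R^{-2}\Lambda(Ry)$ converges locally uniformly to a convex function $\Lambda_\infty$, with $\Lambda_\infty(0)=0$.

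Let $\Lambda_\infty$ be differentiable at $y$, with gradient $\gamma$. For $x\sim\rho_{Ry}$, put $U=x/R-\gamma$. Given $\eta>0$, there is $h>0$ such that, for all $i$ and all large $R$ in the subsequence,
$$\Lambda_R(y\pm he_i)-\Lambda_R(y)\mp h\gamma_i\le\eta h.$$
Chernoff's bound gives $\mathbb P(|U_i|>\eta+s)\le2e^{-R^2hs}$ for $s>0$. As $\eta$ is arbitrary, $\mathbb E\,\ell(U)\to0$. Minkowski's inequality and (10), applied at $Ry$ with $v=R\gamma$, now give
$$\|Ay-\gamma\|\le2\big(\mathbb E\,\ell(U)\big)^{1/p}\longrightarrow0.$$

Thus $\nabla\Lambda_\infty(y)=Ay$ almost everywhere. The matrix $A$ is therefore the distributional Hessian of a convex function, so it is symmetric and positive semidefinite. Every subsequential limit equals $\frac12y^TAy$, which proves (11).

### B. A Risk Comparison and the Support of the Prior

Let $r$ be the rank of $A$. Write $A=BJB^T$, with $B$ invertible and $J=\operatorname{diag}(I_r,0)$. Replace $x$ by $B^{-1}x$, $y$ by $B^Ty$, and $\ell$ by $\ell\circ B$. Then (10) and (11) hold with $J$ in place of $A$. We work in these coordinates until the last paragraph of Section III-D.

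Write $x=(x',x'')\in\mathbb R^r\times\mathbb R^{n-r}$. For $t\ge1$, define
$$d\mu(x)=e^{|x'|^2/2}d\rho(x),\qquad u_t(y)=\int\phi_t(x'-y')\,e^{x''\cdot y''}d\mu(x).$$
We have $u_1(y)=(2\pi)^{-r/2}e^{\Lambda(y)-|y'|^2/2}$, and $u_t$ is the convolution of $u_1$ with $\phi_{t-1}$ in $y'$. By (11),
$$u_t(y)\le C_{t,\varepsilon}\,e^{\varepsilon|y|^2}\qquad\text{for every }\varepsilon>0.\tag{12}$$
In particular, the probability measures
$$dQ_{t,y}(x)=u_t(y)^{-1}\phi_t(x'-y')\,e^{x''\cdot y''}d\mu(x)$$
are well defined and have all exponential moments.

Fix $t>1$ and put $\beta=\sqrt{1-1/t}$. Let $W\sim Q_{t,y}$, let $Z'\sim\mathcal N(0,I_r)$ be independent of $W$, and set
$$S=W'-\frac{W'-y'}{t}-\beta Z'.$$
Given $W=x$, the vector $S$ has the Brownian bridge density $\phi(s-x')\phi_{t-1}(y'-s)/\phi_t(y'-x')$. It follows that the law of $W$ given $S=s$ is $\rho_{(s,y'')}$.

By (10), $(S,0)$ is an optimal estimate of $W$ based on $S$. Compare it with the estimate
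$$\big(\beta^{-2}(S-y'/t),\ m\big)=(W'-Z'/\beta,\ m),$$
where $m\in\mathbb R^{n-r}$ is any fixed vector. With $L(v)=\mathbb E\,\ell(v+(Z',0))$, homogeneity of $\ell$ turns this comparison into
$$\mathbb E\,L\Big(\frac{W'-y'}{\beta t},\frac{W''}{\beta}\Big)\le\beta^{-2p}\,\mathbb E\,L\big(0,\beta(W''-m)\big).\tag{13}$$

We first use (13) to show that $x''=0$ almost surely under $\rho$. If this fails, there are a unit vector $e$ and $\delta>0$ with $\rho\{e\cdot x''\ge2\delta\}>0$. Fix $t>1$, and let
$$\kappa(z)=\log\frac{u_t(0,z)}{u_t(0,0)}$$
be the cumulant generating function of $W''$ under $Q_{t,0}$. Then $\kappa(se)\ge2\delta s-C_t$ for $s\ge0$.

By (12), the function $\kappa(z)-\varepsilon|z|^2/2$ attains its maximum at some $z_\varepsilon$. Put $m_\varepsilon=\varepsilon z_\varepsilon=\nabla\kappa(z_\varepsilon)$. Convexity gives $\kappa(z_\varepsilon)\le z_\varepsilon\cdot m_\varepsilon$, and therefore
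$$\frac{2\delta^2}{\varepsilon}-C_t\le\kappa(z_\varepsilon)-\frac{\varepsilon|z_\varepsilon|^2}{2}\le\frac{|m_\varepsilon|^2}{2\varepsilon}.$$
So $\liminf_{\varepsilon\to0}|m_\varepsilon|\ge2\delta$. Under $Q_{t,(0,z_\varepsilon)}$, maximality also gives
$$\log\mathbb E\,e^{h\cdot(W''-m_\varepsilon)}=\kappa(z_\varepsilon+h)-\kappa(z_\varepsilon)-h\cdot m_\varepsilon\le\frac{\varepsilon|h|^2}{2}\quad\text{for all }h.$$
Hence all moments of $|W''-m_\varepsilon|$ tend to zero.

Apply (13) with $y=(0,z_\varepsilon)$ and $m=m_\varepsilon$, and let $\varepsilon\to0$. We obtain
$$\inf_{|v|\ge\delta}L(v)\le\beta^{-2p}L(0).$$
Since $\delta$ does not depend on $t$, letting $t\to\infty$ contradicts Lemma 1.

Thus $\rho$ is carried by $\mathbb R^r\times\{0\}$. If $r=0$, it is the point mass at $0$. Otherwise we restrict the loss to this subspace and drop the primes.

### C. The Measure $\mu$ is Tempered

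Take $m=0$ and $t\ge2$ in (13), and put $D=|W-y|/(\beta t)$. Lemma 1 gives
$$\mathbb E\min\{D^2,D\}\le C(\beta^{-2p}-1)\le C/t,$$
with $C$ independent of $t$ and $y$. Splitting at $D=1$ and using the Cauchy–Schwarz inequality gives $\mathbb ED\le C/\sqrt t$. Consequently,
$$|\nabla\log u_t(y)|=\frac{|\mathbb E[W-y]|}{t}\le\frac{C}{\sqrt t}.$$
The semigroup property now yields
$$u_{2t}(0)=\mathbb E\,u_t(\sqrt tZ)\le u_t(0)\,\mathbb E\,e^{C|Z|}.$$
So $u_{2^j}(0)\le C^j$ for $j\ge1$. Finally,
$$\mu\{|x|\le\sqrt t\}\le e^{1/2}(2\pi t)^{r/2}u_t(0).$$
Taking $t=2^j$ shows that $\mu$ has the polynomial growth required in Proposition 3.

### D. The Measure $\mu$ is Constant

By (10), the function $v\mapsto\int\ell(x-v)\phi(x-y)\,d\mu(x)$ is minimized at $v=y$. Let $\mathcal E$ be the Lebesgue null set where $\ell$ is not differentiable. Fubini's theorem gives $\mu(y+\mathcal E)=0$ for almost every $y$. For these $y$, (2) allows differentiation under the integral, and we obtain (6).

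In the setting of Theorem 8(a), the transformed and restricted norm still embeds in $L^p$, so Lemma 4 supplies the hypothesis of Proposition 3. In the "if" part of Theorem 10, that hypothesis is assumed. In both cases $\mu$ is a multiple of Lebesgue measure on $\mathbb R^r$, so $\rho=\mathcal N(0,J)$.

In the original coordinates, the posterior at $Y=0$ is therefore $\mathcal N(b,A)$, and
$$dP_X(x)\propto e^{|x|^2/2}\,d\mathcal N(b,A)(x).$$
Diagonalizing $A$ shows that the right side has finite mass exactly when $A\prec I$. In that case $P_X$ is the law (3). Together with Proposition 2, this proves Theorem 8(a) and the "if" part of Theorem 10. ∎

### E. Nontrivial Solutions from Critical Points

Let $B$ be invertible with $A=BB^T\prec I$, and let $\omega\ne0$ be a critical point of $V_{\ell\circ B}$. Following [1], [2], consider the densities
$$f_X(x)\propto e^{-x^T(A^{-1}-I)x/2}\big(1+\alpha\cos(\omega\cdot B^{-1}x+\vartheta)\big),\qquad0<\alpha<1,\ \vartheta\in\mathbb R.\tag{14}$$
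They are smooth, positive and non-Gaussian.

Given $Y=y$, the vector $B^{-1}(X-Ay)$ has density proportional to $\phi(z)(1+\alpha\cos(\omega\cdot z+\vartheta_y))$ for some phase $\vartheta_y$. Since $\nabla(\ell\circ B)$ is odd, (4) gives
$$\mathbb E\big[\nabla(\ell\circ B)(Z)\big(1+\alpha\cos(\omega\cdot Z+\vartheta_y)\big)\big]=-\alpha\sin(\vartheta_y)\,e^{-|\omega|^2/2}\,\nabla V_{\ell\circ B}(\omega)=0.$$
So $Ay$ minimizes the convex posterior loss.

The minimizer is unique. Indeed, for $v\ne\tilde v$, the midpoint convexity inequality for $\ell(x-\cdot)$ is strict when $x$ is near $(v+\tilde v)/2$, and the posterior density is positive there. This completes the proof of Theorem 10. ∎

Multiplying $B$ by a positive scalar does not change the critical points of $V_{\ell\circ B}$. To prove Theorem 8(b), it therefore suffices to find one invertible $B$ for which $V_{\ell\circ B}$ has a nonzero critical point. By Lemma 5, and because $\ell(x)=c|x|^p$ when $n=1$, every loss in part (b) falls into at least one of two cases:

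- $n\ge2$, and $\nu$ is not nonnegative on $\mathbb R^n\setminus\{0\}$;
- $p>2$, and $\ell\in C^2(\mathbb R^n)$.

From now on we write $x=(x_1,x')\in\mathbb R\times\mathbb R^d$, where $d=n-1$.

### F. Nontrivial Solutions when $\nu$ is not Nonnegative

We will choose $B$ nearly singular, so that the graph of $V_{\ell\circ B}$ has a long valley along the first axis. The floor of the valley rises near the origin, by (5). The negative part of $\nu$ later pulls it below its initial height, which produces a mountain pass.

**Step 1: A cross-section of $\nu$.** By a partition of unity, evenness and a permutation of coordinates, we may assume that $\nu$ is not nonnegative on $\{\xi_1>0\}$. Fix a real $h\in C_c^\infty(0,\infty)$ with $\int h(s)s^{-1-p}ds=1$. Define a real tempered distribution $T$ on $\mathbb R^d$ by
$$\langle T,\psi\rangle=\langle\nu,h(\xi_1)\psi(\xi'/\xi_1)\rangle.$$
For every Schwartz function $\varphi$ supported in a half-space $\{\xi_1\ge c\}$ with $c>0$,
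$$\langle\nu,\varphi\rangle=\int_0^\infty\langle T,\varphi(s,s\,\cdot)\rangle\,\frac{ds}{s^{1+p}}.\tag{15}$$

To see this, first take $\varphi=h_1(\xi_1)\psi(\xi'/\xi_1)$ with compactly supported factors. As a functional of $h_1$, the left side is a homogeneous distribution on $(0,\infty)$, and hence a multiple of $s^{-1-p}$. The choice $h_1=h$ identifies the multiple. These products span a dense subspace of $C_c^\infty(\{\xi_1>0\})$, and cutoffs at infinity give the general case.

By (15), $T$ is not nonnegative. Let $w$ be its heat flow, as in Lemma 7. For $s>0$, $a\in\mathbb R^d$ and $z\in\mathbb C^d$, set
$$g(s,a,z)=s^{-p}\big\langle T,E_z\big(s(\cdot-a)\big)\big\rangle=(2\pi)^{d/2}s^{-d-p}e^{z\cdot z/2}\,w(s^{-2},a+z/s).\tag{16}$$
We use the matrices defined by
$$B_{\varepsilon,a}\,x=(\varepsilon x_1-a\cdot x',\ x'),\qquad B_{\varepsilon,a}^T\,\xi=(\varepsilon\xi_1,\ \xi'-\xi_1a).$$
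The estimates below are uniform for $a$ in a bounded set and for complex $z$ with $|z|\le1$.

Define $q_z$ by $\widehat q_z(\xi)=h(\xi_1)E_z(\xi'/\xi_1)$. These functions form a bounded set in Schwartz space. They satisfy $\int q_z\,dx_1=0$, because $\widehat q_z(0,\xi')=0$. By (7) and (15),
$$g(s,a,z)=-\int\ell(B_{1/s,a}\,x)\,q_z(x)\,dx.$$
We may subtract $\ell(B_{0,a}x)$ from the first factor, since it does not depend on $x_1$. Then (2) gives
$$|g(s,a,z)|\le C/s\qquad(s\ge1).\tag{17}$$

**Step 2: A decomposition.** Let $V_{\varepsilon,a}=V_{\ell\circ B_{\varepsilon,a}}$, where $0<\varepsilon\le1$. By (8),
$$V_{\varepsilon,a}(t,z)=\langle\nu,E_t(\varepsilon\xi_1)\,E_z(\xi'-\xi_1a)\rangle.$$
Choose an even $\chi\in C_c^\infty(-2,2)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. Split the test function using $\chi(\varepsilon\xi_1)$ and $1-\chi(\varepsilon\xi_1)$. Formula (15) and evenness of $\nu$ give
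$$V_{\varepsilon,a}(t,z)=\mathcal R(t,z)+\mathcal I(t,z)+\mathcal I(-t,-z),$$
where $\mathcal R$ is the part containing $\chi$, and
$$\mathcal I(t,z)=\int_1^\infty(1-\chi(\eta))\,E_t(\eta)\,g(\eta/\varepsilon,a,z)\,\frac{d\eta}{\eta}.\tag{18}$$

Define $\zeta_t$ by $\widehat\zeta_t=\chi E_t$. Then $\int\zeta_t=1$, and integration by parts gives $\int|\zeta_t(x_1)|(1+|x_1|)^pdx_1\le Ce^{3|t|}$. By (7),
$$\mathcal R(t,z)=-e^{z\cdot z/2}\int\zeta_t(x_1)\,\mathbb E\big[\ell(\varepsilon x_1-a\cdot Z',Z')\,e^{-iz\cdot Z'}\big]dx_1 .$$
Let $U_a=V_{\ell_a}$, where $\ell_a(x')=\ell(-a\cdot x',x')$ is the $p$-th power of a norm on $\mathbb R^d$. By (2), $|\mathcal R(t,z)-U_a(z)|\le C\varepsilon e^{3|t|}$. For $t\ge0$, (17) gives $|\mathcal I(-t,-z)|\le C\varepsilon$. Thus
$$|V_{\varepsilon,a}(t,z)-U_a(z)-\mathcal I(t,z)|\le C\varepsilon e^{3t}\qquad(t\ge0).\tag{19}$$

**Step 3: Choice of parameters.** Apply Lemma 7 with $K=4(d+p)$. Pass to a subsequence with $a_j\to a$, and write $U=U_a$. Then $U_{a_j}\to U$ uniformly on $|z|\le1$.

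Put $s_j=\tau_j^{-1/2}$ and $G_j=-g(s_j,a_j,0)$. By Lemma 7, (16) and (17),
$$c\,s_j^{-d-p}\le G_j\le C/s_j.\tag{20}$$
The functions
$$g_j(u,z)=\frac{g(us_j,a_j,z)}{G_j}=u^{-d-p}e^{z\cdot z/2}\,w_j(u^{-2},z/u)$$
are uniformly bounded and uniformly Lipschitz for $1/K\le u\le2$ and $|z|\le1$. They satisfy $g_j(1,0)=-1$.

Fix $\delta>0$, to be chosen in Step 4. For large $j$, define $t_j>1$ and $\varepsilon_j$ by
$$\sqrt{2\pi}\,G_j\,\frac{e^{t_j^2/2}}{t_j}=\delta,\qquad\varepsilon_j=\frac{t_j}{s_j}.$$
By (20), $t_j\to\infty$, and $t_j^2\le3(d+p)\log s_j$ for large $j$. Therefore
$$\varepsilon_je^{3t_j}\to0,\qquad\varepsilon_je^{t_j^2/K}\le t_js_j^{-1/4}\to0.\tag{21}$$

Consider (18) with $(\varepsilon,a)=(\varepsilon_j,a_j)$ and $0\le t\le t_j$. For $\eta\ge1$ outside $[t_j/K,2t_j]$, we have $E_t(\eta)\le e^{t_j^2/K}$. By (17) and (21), this range contributes $o(1)$, uniformly in $(t,z)$. For large $j$, the remaining part is
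$$G_j\int_{t_j/K}^{2t_j}E_t(\eta)\,g_j(\eta/t_j,z)\,\frac{d\eta}{\eta}.$$
Since $\int_{\mathbb R}E_t=\sqrt{2\pi}\,e^{t^2/2}$, its modulus is at most $C_*\delta$, where $C_*=K\sup_j\sup|g_j|$ does not depend on $\delta$. At $(t,z)=(t_j,0)$ it equals
$$\delta\int_{t_j/K}^{2t_j}\phi(\eta-t_j)\,\frac{t_j}{\eta}\,g_j(\eta/t_j,0)\,d\eta,$$
which tends to $-\delta$ by the uniform Lipschitz bound.

Write $V_j=V_{\varepsilon_j,a_j}$. Combining these estimates with (19) gives
$$\limsup_{j\to\infty}\ \sup_{0\le t\le t_j,\ |z|\le1}|V_j(t,z)-U(z)|\le C_*\delta.\tag{22}$$
Since $|\mathcal I(0,0)|\le C\varepsilon_j$, we also have
$$V_j(0,0)\to U(0),\qquad V_j(t_j,0)\to U(0)-\delta.\tag{23}$$

**Step 4: The critical point.** By (5), there is a closed real ball $\mathcal B$, centered at $0$ and of radius less than $1/2$, on which $\nabla^2U\succ0$. Moreover, $\min_{\partial\mathcal B}U>U(0)$.

Estimate (22) holds for complex $z$, so Cauchy's estimates control the second derivatives in $z$ on $\mathcal B$. Choose $\delta$ small and then $j$ large. For every $t\in[0,t_j]$ we then have
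$$\nabla_z^2V_j(t,\cdot)\succ0\ \text{ on }\mathcal B,\qquad\min_{\partial\mathcal B}V_j(t,\cdot)>V_j(t,0).$$
So $V_j(t,\cdot)$ has a unique minimizer $z(t)$ on $\mathcal B$, and it lies in the interior. By the implicit function theorem, $z(t)$ is smooth. By (5), $z(0)=0$.

Let $m(t)=V_j(t,z(t))$. The origin is a strict local minimum of $V_j$, so $m(t)>m(0)$ for small $t>0$. By (23), $m(t_j)\le V_j(t_j,0)<m(0)$ for large $j$. Thus $m$ attains its maximum at some $t_*\in(0,t_j)$.

At the nonzero point $(t_*,z(t_*))$ we have $\nabla_zV_j=0$ and $\partial_tV_j=m'(t_*)=0$. This is the required critical point. ∎

### G. Nontrivial Solutions for $p>2$ and $\ell\in C^2$

Let
$$\psi(t)=p\,\mathbb E\big[\operatorname{sign}(Z_1)|Z_1|^{p-1}\sin(tZ_1)\big],\qquad\psi_1(t)=\mathbb E\big[|Z_1|^{p-2}\cos(tZ_1)\big].$$
By Lemma 6, $\psi(t_0)=0$ for some $t_0>0$. For $n=1$, this finishes the proof by (4).

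Integration by parts gives
$$\psi''+t\psi'+p\psi=0,\qquad\psi'+t\psi=p(p-1)\psi_1.$$
Since $\psi\not\equiv0$, the first identity shows that $\psi'(t_0)\ne0$. The second then gives $\psi_1(t_0)\ne0$.

Let $n\ge2$. After a rotation and a rescaling, we may assume that $\ell(x)\ge|x|^p$, with equality at $e_1$. By homogeneity and evenness,
$$\nabla_{x'}\ell(x_1,0)=0,\qquad\nabla_{x'}^2\ell(x_1,0)=|x_1|^{p-2}\Sigma,\qquad\text{with }\Sigma\succeq pI.$$
Take $B=\operatorname{diag}(1,\varepsilon I_d)$. By (4), the critical points of $V_{\ell\circ B}$ are the zeros of
$$F_\varepsilon(t,z)=\mathbb E\Big[\Big((\partial_1\ell)(Z_1,\varepsilon Z'),\ \varepsilon^{-1}(\nabla_{x'}\ell)(Z_1,\varepsilon Z')\Big)\sin(tZ_1+z\cdot Z')\Big].$$
The vector inside the expectation is bounded by $C|Z|^{p-1}$ for $\varepsilon\le1$. By dominated convergence, $F_\varepsilon$ converges locally in $C^1$, as $\varepsilon\to0$, to
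$$F_0(t,z)=e^{-|z|^2/2}\big(\psi(t),\ \psi_1(t)\Sigma z\big).$$
This map vanishes at $(t_0,0)$, where its Jacobian $\operatorname{diag}(\psi'(t_0),\psi_1(t_0)\Sigma)$ is invertible. Hence $F_\varepsilon$ has a zero near $(t_0,0)$ for all small $\varepsilon>0$. This completes the proof of Theorem 8(b). ∎

### H. The $\ell_k$ Norms

For $k>2$, non-Gaussian priors can be found for every diagonal matrix.

**Proposition 11.** *Let $\ell(x)=\|x\|_k^p$ with $2<k\le\infty$, $n\ge2$ and $n+p>3$. For every diagonal $0\prec A\prec I$, there is $t>0$ such that $Ay$ is optimal for all the priors (14) with $B=A^{1/2}$ and $\omega=te_1$.*

*Proof.* Write $B=\operatorname{diag}(b_1,B')$ and $R=\|B'Z'\|_k$, and put $g(s)=\mathbb E\|(b_1s,R)\|_k^p$. Considering $|s|\le R$ and $|s|>R$ separately gives
$$0\le\frac{\|(s,R)\|_k^p-R^p}{s^2}\le C(1+R^{p-2})\qquad(0<|s|\le1).$$
The right side is integrable because $p-2>-(n-1)$. Since $k>2$, the quotient tends to $0$ as $s\to0$ whenever $R>0$. Thus $g(s)-g(0)=o(s^2)$.

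Lemma 6 and (4) now give $t>0$ with $\partial_1V_{\ell\circ B}(te_1)=0$. The other components in (4) vanish, because $\partial_i\ell$ is even in $x_1$ for $i\ge2$. Section III-E finishes the proof. ∎

*Proof of Corollary 9.* If $p\le k\le2$ or $(n,p)=(2,1)$, the norm embeds in $L^p$ [9], [10], and Theorem 8(a) applies.

Conversely, suppose that only Gaussian priors have linear optimal estimators. By Theorem 8(b), $p\le2$ and (1) holds. Integrating the inequality
$$|\theta_1+\theta_2|^p+|\theta_1-\theta_2|^p\le2(|\theta_1|^p+|\theta_2|^p)$$
against $\sigma$ gives $2\cdot2^{p/k}\le4$, so $p\le k$. If $k>2$, Proposition 11 forces $n+p\le3$, which means $(n,p)=(2,1)$. ∎

## References

[1] L. P. Barnes, A. Dytso, J. Liu, and H. V. Poor, "Multivariate priors and the linearity of optimal Bayesian estimators under Gaussian noise," in *Proc. IEEE Int. Symp. Inf. Theory*, 2024; arXiv:2401.16701.

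[2] L. P. Barnes, A. Dytso, J. Liu, and H. V. Poor, "$L^1$ estimation: On the optimality of linear estimators," *IEEE Trans. Inf. Theory*, vol. 70, no. 11, pp. 8026–8039, 2024.

[3] G. Letac, L. Mattner, and M. Piccioni, "The median of an exponential family and the normal law," arXiv:1708.03789.

[4] P. Diaconis and D. Ylvisaker, "Conjugate priors for exponential families," *Ann. Statist.*, vol. 7, no. 2, pp. 269–281, 1979.

[5] E. Akyol, K. Viswanatha, and K. Rose, "On conditions for linearity of optimal estimation," *IEEE Trans. Inf. Theory*, vol. 58, no. 6, pp. 3497–3508, 2012.

[6] L. P. Barnes and A. Dytso, "Functional uniqueness and stability of Gaussian priors in optimal $L^1$ estimation," arXiv:2511.16864.

[7] L. P. Barnes, A. Dytso, and H. V. Poor, "Linearity-inducing priors for Poisson parameter estimation under $L^1$ loss," arXiv:2505.21102.

[8] I. J. Schoenberg, "Metric spaces and positive definite functions," *Trans. Amer. Math. Soc.*, vol. 44, pp. 522–536, 1938.

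[9] J. Bretagnolle, D. Dacunha-Castelle, and J.-L. Krivine, "Lois stables et espaces $L^p$," *Ann. Inst. H. Poincaré B*, vol. 2, pp. 231–259, 1966.

[10] C. S. Herz, "A class of negative-definite functions," *Proc. Amer. Math. Soc.*, vol. 14, pp. 670–676, 1963.

[11] L. E. Dor, "Potentials and isometric embeddings in $L_1$," *Israel J. Math.*, vol. 24, pp. 260–268, 1976.

[12] A. Koldobsky, "Schoenberg's problem on positive definite functions," arXiv:math/9210207.

[13] A. Koldobsky, "Second derivative test for isometric embeddings in $L_p$," arXiv:math/9702211.

[14] A. Koldobsky, *Fourier Analysis in Convex Geometry*. American Mathematical Society, 2005.

[15] E. M. Stein and R. Shakarchi, *Functional Analysis: Introduction to Further Topics in Analysis*. Princeton University Press, 2011.
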